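\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Minimax Optimization Without Tracking:\\ Optimal Rates for Unmodified SGD in Robust Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust training on $K$ data sources is commonly implemented by placing an adaptive sampler in front of an unchanged optimizer. Existing guarantees for the iterates of such a pair ask the sampler to track the currently worst source, which forces a very small learning rate. We show that tracking is unnecessary. Against stochastic gradient descent (SGD), any sampler with small discounted regret automatically tracks the Moreau envelope of the worst-case loss, and this suffices. For weakly convex losses, SGD with a sampler that sees only mini-batch losses reaches $\epsilon$-stationarity in $O(K\ln K\,\epsilon^{-6})$ steps. We prove that no such sampler improves the exponent at any constant learning rate. For convex losses and an exponentially decaying learning rate, the \emph{last} iterate attains the optimal error $\tilde O(\sqrt{K/T})$. The argument applies to general minimax problems. It lowers the known complexity of plain stochastic gradient descent ascent on nonconvex-concave problems from $O(\epsilon^{-8})$ to $O(\epsilon^{-6})$, matching the lower bound for zero-respecting algorithms. It also lowers the deterministic bound from $O(\epsilon^{-6})$ to $O(\epsilon^{-4})$, and gives linear dependence on the condition number under strong concavity.
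\end{abstract}

\section{Introduction}

Large models are trained on mixtures of data sources, and a good average can hide poor performance on one of them. Group-distributionally robust optimization (GDRO) addresses this by minimizing the largest source-wise loss \citep{sagawa}. The optimizer is usually part of a heavily engineered library. The practical question is therefore how much can be achieved by changing only the rule that selects the data.

\citet{zang26} formalize this question as a sampler-optimizer process, in which the optimizer is gradient descent and the sampler sees only the loss of the current mini-batch. Their sampler tracks the worst source at every step. For convex losses they obtain dynamic minimax regret $\tilde O(K^{1/4}T^{3/4})$, and hence error $\tilde O((K/T)^{1/4})$ at an averaged iterate. Their guarantees cover neither non-convex losses nor the final checkpoint, although their experiments involve both.

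The same process is the basic algorithm of minimax optimization. When the sampler performs gradient ascent, it is gradient descent ascent (GDA), or SGDA if the gradients are noisy. The standard analysis of \citet{lin20,lin25} also proceeds by tracking, and gives $O(\epsilon^{-8})$ stochastic gradients for nonconvex-concave problems. Methods that restructure the optimizer need only $O(\epsilon^{-6})$ \citep{rafique,sapd}, which is optimal for zero-respecting algorithms \citep{wu}. These results suggest that an unchanged optimizer costs a polynomial factor. Appendix~\ref{app:related} reviews the literature further.

We prove that the gap between $\epsilon^{-8}$ and $\epsilon^{-6}$ comes from the analysis. We compare the iterates with their own exponential moving average, a sequence that the algorithm never computes. The sampler's regret bounds the worst-case loss along this sequence, and the optimizer's regret keeps the iterates close to it. Our contributions are as follows.
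\begin{enumerate}
\item For weakly convex losses, unmodified SGD with a loss-only sampler reaches $\epsilon$-stationarity in $O(K\ln K\,\epsilon^{-6})$ steps (Theorem~\ref{th:nonconvex}). The exponent is optimal over all loss-only samplers and constant learning rates (Theorem~\ref{th:lower}).
\item For convex losses, the final checkpoint has error $\tilde O(\sqrt{K/T})$ (Theorem~\ref{th:last}). Up to logarithms, this is optimal among all algorithms.
\item For smooth minimax problems, we improve the Moreau-envelope complexity of plain GDA and SGDA in all four standard regimes (Theorem~\ref{th:smooth} and Table~\ref{tab:rates}). The step sizes are constant and the batch size is one.
\end{enumerate}

\begin{table}[t]
\centering
\caption{Gradient evaluations used by plain GDA and SGDA to reach $\epsilon$-stationarity, where $\kappa$ is the condition number of the inner problem. The earlier bounds are from \citet{lin20,lin25}. Those marked $\dagger$ also hold for the gradient of the worst-case loss itself, which is a stronger criterion than ours.}
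\label{tab:rates}
\begin{tabular}{llcc}
\toprule
Problem & Gradients & Earlier & This paper\\
\midrule
Lipschitz, weakly convex-concave & stochastic & $\epsilon^{-8}$ & $\epsilon^{-6}$\\
Smooth, nonconvex-concave & stochastic & $\epsilon^{-8}$ & $\epsilon^{-6}$\\
Smooth, nonconvex-concave & exact & $\epsilon^{-6}$ & $\epsilon^{-4}$\\
Smooth, nonconvex-strongly concave & stochastic & $\kappa^3\epsilon^{-4}\ (\dagger)$ & $\kappa\epsilon^{-4}$\\
Smooth, nonconvex-strongly concave & exact & $\kappa^2\epsilon^{-2}\ (\dagger)$ & $\kappa\epsilon^{-2}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem Setup}

Let $\Theta$ be a closed convex set and $\Y$ a compact convex set of diameter at most $D_Y$, both in Euclidean spaces. For a continuous $f:\Theta\times\Y\to\mathbb R$, we minimize
\[
F(\theta):=\max_{y\in\Y}f(\theta,y),\qquad\text{where } F^\star:=\inf_\Theta F>-\infty .
\]
In \emph{GDRO} there are $K\ge2$ sources $\mathcal D^k$, a loss $\ell$ with values in $[0,C]$, and expected losses $\mu^k(\theta):=\E_{X\sim\mathcal D^k}\ell(\theta,X)$. Here $\Y$ is the probability simplex and $f(\theta,y)=\sum_ky^k\mu^k(\theta)$, so that $F=\max_k\mu^k$.

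Training starts from a fixed pair $(\theta_1,y_1)$ with $F(\theta_1)-F^\star\le\Delta$. At step $t$ the \emph{sampler} chooses $y_t\in\Y$. The \emph{optimizer} receives a stochastic gradient $g_t$ of $f(\cdot,y_t)$ at $\theta_t$ and sets
\begin{equation}\label{eq:sgd}
\theta_{t+1}=\Pi_\Theta(\theta_t-\eta_tg_t).
\end{equation}
The projection $\Pi_\Theta$ disappears when $\Theta$ is the whole space. In GDRO, a source $k_t\sim y_t$ supplies a fresh mini-batch, and $g_t$ is the gradient of its average loss $\hat\mu_t$. A sampler is \emph{loss-only} if it observes nothing but the pairs $(k_t,\hat\mu_t)$. This is the feedback model of \citet{zang26}. We write $\mathcal F_t$ for the history before the data of step $t$ are drawn, including $\theta_t$ and $y_t$.

We measure a sampler against one fixed choice over the recent past.

\begin{definition}[Discounted Regret]\label{def:regret}
Let $\beta\in(0,1/2]$ and $w_{t,s}:=\beta(1-\beta)^{t-s}$. The sampler has discounted regret $r_1\ge r_2\ge\dots\ge0$ for integrable payoffs $(a_t)$ if
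\[
\E\max_{y\in\Y}\sum_{s=1}^tw_{t,s}\bigl(f(\theta_s,y)-a_s\bigr)\le r_t\qquad\text{for all }t.
\]
Unless stated otherwise, $a_t=f(\theta_t,y_t)$.
\end{definition}

Tracking would instead bound the gaps $F(\theta_t)-f(\theta_t,y_t)$, which places the maximum inside the sum. We use the following assumptions.

\begin{assumption}[Weak Convexity]\label{as:weak}
For some $\rho\ge0$, each $f(\cdot,y)+\frac\rho2\|\cdot\|^2$ is convex, and for all $u\in\Theta$,
\[
f(u,y_t)\ge f(\theta_t,y_t)+\ip{\E[g_t\mid\mathcal F_t]}{u-\theta_t}-\tfrac\rho2\|u-\theta_t\|^2 .
\]
\end{assumption}

\begin{assumption}[Lipschitz Loss]\label{as:lip}
Each $f(\cdot,y)$ is $G$-Lipschitz, and $\E\|g_t\|^2\le G^2$.
\end{assumption}

\begin{assumption}[Smooth Loss]\label{as:smooth}
The gradient of $f$ is $L$-Lipschitz, and each $f(\theta,\cdot)$ is $m$-strongly concave for some $m\in[0,L]$. Given $\mathcal F_t$, the vector $g_t$ and the sampler's feedback $h_t$ are unbiased for $\nabla_\theta f(\theta_t,y_t)$ and $\nabla_yf(\theta_t,y_t)$, each with variance at most $\sigma^2$.
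\end{assumption}

Each theorem uses either Assumptions~\ref{as:weak} and~\ref{as:lip}, or Assumption~\ref{as:smooth} alone. The latter implies Assumption~\ref{as:weak} with $\rho=L$, and $m=0$ means plain concavity. In both cases the iterates have finite second moments, so all expectations below exist. For non-convex losses we use the criterion of \citet{davis}.

\begin{definition}[Stationarity]
For $\rho>0$, the Moreau envelope of $F$ is $M(\theta):=\min_{u\in\Theta}\{F(u)+\rho\|u-\theta\|^2\}$. Its unique minimizer is denoted by $\hat\theta$, and $\nabla M(\theta)=2\rho(\theta-\hat\theta)$. A run of length $T$ is $\epsilon$-stationary if
\[
\mathcal S_T:=\frac1T\sum_{t=1}^T\E\|\nabla M(\theta_t)\|^2\le\epsilon^2 .
\]
\end{definition}

If $\|\nabla M(\theta)\|\le\epsilon$, then $\theta$ is within $\epsilon/(2\rho)$ of a point where $F$, restricted to $\Theta$, has a subgradient of norm at most $\epsilon$. We abbreviate
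\[
b_t:=\|\theta_t-\hat\theta_t\|,\qquad H_t:=F(\hat\theta_t)-f(\hat\theta_t,y_t)\ge0 .
\]

\section{Method}

\subsection{SGD with a No-Regret Sampler: High-level Description}

\textbf{Optimizer.} The optimizer is always \eqref{eq:sgd}, with no averaging, proximal term, restart or inner loop. The learning rate is constant for non-convex losses and decays exponentially for convex losses.

\textbf{Sampler.} Any rule satisfying Definition~\ref{def:regret} can be used. For GDRO we take a discounted version of Exp3-IX \citep{neu}. Starting from $S_0=0$, it sets
\begin{equation}\label{eq:exp3}
y_t^k\propto e^{-\alpha(1-\beta)S_{t-1}^k},\qquad
\hat c_t^k=\frac{\mathbf 1\{k_t=k\}\,(1-\hat\mu_t/C)}{y_t^k+\alpha},\qquad
S_t=(1-\beta)S_{t-1}+\hat c_t .
\end{equation}
This sampler is loss-only and stores $K$ numbers. For general concave problems we take gradient ascent,
\begin{equation}\label{eq:ascent}
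y_{t+1}=\Pi_\Y(y_t+\alpha h_t).
\end{equation}
The pair \eqref{eq:sgd} and \eqref{eq:ascent} is simultaneous SGDA.

\subsection{Main Theoretical Results}

We state the results and explain the main step here. Complete proofs are in Appendix~\ref{app:proofs}.

\begin{theorem}[Non-Convex Losses]\label{th:nonconvex}
Let Assumptions~\ref{as:weak} and~\ref{as:lip} hold with $\rho>0$, and let the sampler have discounted regret $r_t=B\sqrt\beta$. With $\eta_t=\beta/(4\rho)$ and $T\ge1/\beta$,
\begin{equation}\label{eq:nonconvex}
\mathcal S_T\le\frac{32\rho\Delta}{\beta T}+32\rho B\sqrt\beta+2\beta G^2 .
\end{equation}
For $\epsilon^2\le\min\{\rho\Delta,G^2\}$ and $\beta=\min\{\epsilon^4/(96\rho B)^2,\ \epsilon^2/(6G^2)\}$, the run is $\epsilon$-stationary once
\[
T\ge\frac{96\rho\Delta}{\beta\epsilon^2}=O\Bigl(\frac{\rho^3B^2\Delta}{\epsilon^6}+\frac{\rho G^2\Delta}{\epsilon^4}\Bigr).
\]
\end{theorem}

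We first give the value of $B$ for the two samplers, and then the inequality behind the theorem.

\begin{proposition}[Regret of the Samplers]\label{pr:sampler}
The following are valid discounted regrets.
\begin{enumerate}
\item[(a)] In GDRO, \eqref{eq:exp3} with $\alpha=\sqrt{\beta\ln K/K}$ has $r_t=B\sqrt\beta$ with $B=4C\sqrt{K\ln K}$.
\item[(b)] Let $f$ be concave in $y$, let $\E[h_t\mid\mathcal F_t]$ be a supergradient of $f(\theta_t,\cdot)$ at $y_t$, and let $\E\|h_t\|^2\le G_Y^2$. Then \eqref{eq:ascent} with $\alpha=D_Y\sqrt\beta/G_Y$ has $r_t=B\sqrt\beta$ with $B=3D_YG_Y$.
\item[(c)] Let Assumption~\ref{as:smooth} hold, $\alpha\le1/(4L)$ and $\tau:=\beta/\alpha$. For the payoffs $a_t=f(\theta_t,y_{t+1})-\|y_{t+1}-y_t\|^2/(8\alpha)$, the sampler \eqref{eq:ascent} has
\[
r_t=\tau(1-\beta)^tD_Y^2+(\tau-m/2)_+D_Y^2+\tfrac32\alpha\sigma^2 .
\]
\end{enumerate}
\end{proposition}

Define the \emph{step error}
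\begin{equation}\label{eq:error}
e_t:=\E\Bigl[a_t-f(\theta_t,y_t)+\ip{g_t}{\theta_t-\theta_{t+1}}-\frac{\|\theta_{t+1}-\theta_t\|^2}{2\eta_t}\Bigr].
\end{equation}
For the default payoffs, Assumption~\ref{as:lip} and Young's inequality give $e_t\le\eta_tG^2/2$.

\begin{proposition}[Envelope Tracking]\label{pr:envelope}
Let Assumption~\ref{as:weak} hold with $\rho>0$, let $\eta_t=\eta\le\beta/(4\rho)$, and let $T\ge1/\beta$. Any sampler with discounted regret $(r_t)$ for payoffs $(a_t)$ satisfies
\begin{equation}\label{eq:track}
\sum_{t=1}^T\E\bigl[M(\theta_t)-a_t\bigr]\le\frac{2\Delta}\beta+4\sum_{t=1}^Tr_t+\sum_{t=1}^Te_t .
\end{equation}
Consequently,
\begin{equation}\label{eq:master}
\sum_{t=1}^T\E\Bigl[\frac\rho2b_t^2+H_t\Bigr]+\frac{\E b_{T+1}^2}{2\eta}\le\frac\Delta{\eta\rho}+4\sum_{t=1}^Tr_t+2\sum_{t=1}^Te_t .
\end{equation}
\end{proposition}

\begin{remark}
With $F$ in place of $M$, the left side of \eqref{eq:track} is the expected dynamic bandit regret of \citet{zang26}. Passing to the envelope removes the cost of non-stationarity. The first term on the right has the same order as the usual optimization term when $\eta=\beta/(4\rho)$.
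\end{remark}

To see why \eqref{eq:track} holds, let $z_t$ be the moving average of the iterates and consider $Q=\sum_t\E[F(z_t)-a_t]$. Jensen's inequality and the sampler's regret bound $Q$ from above, at a cost of $\rho\sum_t\E\|\theta_t-z_t\|^2$ for non-convexity. The regret of SGD against $z_t$ bounds $Q$ from below. Since $z_t$ always moves toward the iterate, this lower bound gains $(\beta/\eta)\sum_t\E\|\theta_t-z_t\|^2$. The gain exceeds the cost, so both $Q$ and the distances are small. It remains to use $z_t$ as a candidate in the minimum that defines $M(\theta_t)$.

\begin{proof}[Proof of Theorem~\ref{th:nonconvex}]
We have $\|\nabla M(\theta_t)\|^2=8\rho\cdot\frac\rho2b_t^2$ and $e_t\le\eta G^2/2$. Multiplying \eqref{eq:master} by $8\rho/T$ gives \eqref{eq:nonconvex}. With the stated $\beta$ and $T$, we have $T\ge1/\beta$, and each of the three terms is at most $\epsilon^2/3$.
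\end{proof}

For convex losses there is no cost to offset. The gain can then pay for a decreasing learning rate, which pulls the last iterate onto the moving average.

\begin{theorem}[Final Checkpoint]\label{th:last}
Let Assumptions~\ref{as:weak} and~\ref{as:lip} hold with $\rho=0$, and let $\theta^\star$ be a minimizer of $F$ with $\|\theta_1-\theta^\star\|\le D$. For $T\ge3$, set
\[
\beta=\frac{\ln T}{2T},\qquad\eta_t=\frac{D\sqrt\beta}G(1-\beta)^{2t}.
\]
If the sampler has discounted regret $r_t=B\sqrt\beta$, then
\[
\E F(\theta_{T+1})-F^\star\le2\,(DG+B\ln T)\sqrt{\frac{\ln T}T}.
\]
\end{theorem}

In GDRO the bound is $\tilde O((DG+C\sqrt K)/\sqrt T)$, which matches the lower bound of \citet{soma} for arbitrary algorithms up to logarithms. By Proposition~\ref{pr:sampler}(b), the last primal iterate of plain SGDA likewise has error $\tilde O(T^{-1/2})$ on Lipschitz convex-concave problems.

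For smooth problems, a finer bound on the step error removes the Lipschitz assumption and covers all four regimes at once.

\begin{theorem}[Smooth GDA and SGDA]\label{th:smooth}
Let Assumption~\ref{as:smooth} hold and take $\rho=L$. Run \eqref{eq:sgd} and \eqref{eq:ascent} with $\alpha\le1/(128L)$ and $\eta_t=\alpha\tau/(4L)$, where $\tau\in(0,L]$. For $T\ge1/(\alpha\tau)$,
\begin{equation}\label{eq:smooth}
\mathcal S_T\le112L\Bigl(\frac{\Delta+\tau D_Y^2}{\alpha\tau T}+\frac{H_1}T+(\tau-m/2)_+D_Y^2+\alpha\sigma^2\Bigr).
\end{equation}
For $\epsilon\le LD_Y$, take $\alpha=\frac{\epsilon^2}{448L(\epsilon^2+\sigma^2)}$ and $\tau=\frac m2+\frac{\epsilon^2}{448LD_Y^2}$. With $\kappa:=L/m\in[1,\infty]$, the run is $\epsilon$-stationary after
\[
O\biggl(\Bigl(\min\Bigl\{\kappa,\frac{L^2D_Y^2}{\epsilon^2}\Bigr\}L\Delta+L^2D_Y^2\Bigr)\frac{\epsilon^2+\sigma^2}{\epsilon^4}+\frac{LH_1}{\epsilon^2}\biggr)\quad\text{steps.}
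\]
\end{theorem}

For $m=0$ and $\sigma>0$, the leading term is $L^3D_Y^2\Delta\sigma^2\epsilon^{-6}$. At a fixed noise level, this matches the $\Omega(L^3D_Y^2\Delta\epsilon^{-6})$ bound that \citet{wu} prove for stochastic zero-respecting algorithms under the same envelope. That bound says nothing about a fixed number of sources, or about deterministic GDA. We treat these two cases directly.

\begin{theorem}[Lower Bounds]\label{th:lower}
There is an absolute constant $c>0$ with the following property. Fix $C,G,\rho,L,D_Y>0$ and $\Delta\in(0,C]$, and let $\epsilon$ be small enough in terms of these.
\begin{enumerate}
\item[(a)] Consider any $K\ge2$, any loss-only sampler, any constant learning rate, and batch size one. If
\[
T\le\frac{c\,\rho^3C^2\Delta}{\epsilon^6\ln^3(1/\epsilon)},
\]
then $\mathcal S_T>\epsilon^2$ on some GDRO instance satisfying Assumptions~\ref{as:weak} and~\ref{as:lip}.
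\item[(b)] Consider GDA with any constant step sizes $\eta\le\alpha\le1/L$. If $T\le L^3D_Y^2\Delta/(128\epsilon^4)$, then $\mathcal S_T>\epsilon^2$, with $\rho=L$, on some instance satisfying Assumption~\ref{as:smooth} with $\sigma=m=0$ and $H_1\le\Delta$.
\end{enumerate}
\end{theorem}

Thus the leading term of Theorem~\ref{th:nonconvex} is tight in $\rho$, $C$, $\Delta$ and $\epsilon$ up to logarithms. The complexity of two-timescale GDA on nonconvex-concave problems is $\Theta(L^3D_Y^2\Delta\epsilon^{-4})$ as $\epsilon\to0$.

\subsection{Implications}

\textbf{Comparison to Tracking.} A tracking proof of $\epsilon$-stationarity needs the gaps $F(\theta_t)-f(\theta_t,y_t)$ to average $O(\epsilon^2/L)$. At our step sizes this can be false. On the orbit constructed in Appendix~\ref{app:lower}, with radius $D_Y/2$ and the step sizes of Theorem~\ref{th:smooth} for $\sigma=m=0$, every gap has order $\epsilon D_Y$. The run is nevertheless $\epsilon$-stationary. Sharper tracking estimates therefore cannot give our bounds.

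\textbf{Dynamic Minimax Regret.} In convex GDRO with $T>K$, apply Theorem~\ref{th:last} with horizon $T_0=\lceil K^{1/3}T^{2/3}\rceil$, and set the learning rate to zero afterwards. Then
\[
\E\sum_{t=1}^T\bigl(F(\theta_t)-F^\star\bigr)\le CT_0+T\cdot\tilde O\bigl(\sqrt{K/T_0}\bigr)=\tilde O(K^{1/3}T^{2/3}).
\]
This improves the bound of \citet{zang26} with the same update rule and feedback. Their lower bound is stated for a surrogate that dominates this regret. We do not claim that the exponent $2/3$ is optimal.

\textbf{Scope of the Lower Bounds.} Theorem~\ref{th:lower} concerns constant learning rates and the trajectory average $\mathcal S_T$. It does not determine the dependence on $K$, and it does not apply to other optimizers. With exact gradients, other methods reach order $\epsilon^{-3}$ \citep[see][]{wu}.

\section{Conclusion}

A sampler does not need to identify the currently worst source. Small discounted regret already makes unmodified SGD descend the envelope of the worst-case loss. This gives an optimal final checkpoint for convex losses and the optimal $\epsilon^{-6}$ rate for stochastic nonconvex-concave problems. Our results are theoretical, hold in expectation, and use step sizes tuned to the problem constants. They do not cover preconditioned optimizers such as Adam, or losses that are not weakly convex.

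\appendix

\section{Related Work}\label{app:related}

\paragraph{Distributionally Robust Optimization.}
For convex losses, pairing SGD with an adversarial bandit gives error $\tilde O(\sqrt{K/T})$ at the averaged iterate \citep{soma,hjz,zhang23}, following the saddle-point analysis of \citet{nemirovski}. \citet{zang25} control the iterates themselves by re-evaluating stored data, and \citet{zang26} remove the re-evaluation at a slower rate. For non-convex compositional objectives that include forms of GDRO, \citet{chen} obtain $O(\epsilon^{-5})$. They use a modified optimizer, and either a different stationarity notion or an additional regularity condition.

\paragraph{Gradient Descent Ascent.}
To our knowledge, the earlier bounds in Table~\ref{tab:rates} were the best available for plain GDA and SGDA. \citet{bot} obtain the same orders for alternating updates. The matching examples of \citet{mahdavinia} use the step sizes of those upper bounds, so they do not conflict with ours. \citet{li} show that a step-size ratio of order $\kappa$ suffices for local convergence. Theorem~\ref{th:smooth} gives a global guarantee at this ratio. Rates of the orders we obtain were known for proximal methods with inner loops \citep{rafique,sapd} and, with exact gradients, for smoothed GDA \citep{smoothed,yang}. Lower bounds for the stochastic strongly concave case are given by \citet{zhang26}. Positive step sizes do not make GDA converge to a saddle point on unconstrained bilinear problems \citep{shugart}. Theorem~\ref{th:last} is consistent with this, since it uses a bounded $\Y$ and concerns only the primal iterate.

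\paragraph{Proof Techniques.}
The envelope argument for a single loss is due to \citet{davis}. Comparators that move toward the iterates were used for last-iterate bounds in convex minimization by \citet{zamani} and \citet{liu}. Smoothed GDA puts a moving average inside the update as a proximal center. Our contribution is to use such an average only in the analysis, and to control its worst-case loss by the opponent's regret. Theorem~\ref{th:lower}(a) follows the principle that stabilizing an unstable system requires a minimum information rate \citep{tatikonda}.

\section{Proofs}\label{app:proofs}

Sums over $t$ run from $1$ to $T$ unless indicated otherwise.

\subsection{Two Basic Inequalities}

\begin{lemma}[One SGD Step]\label{lem:step}
Under Assumption~\ref{as:weak}, every $\mathcal F_t$-measurable, square-integrable $u\in\Theta$ satisfies
\[
\E[a_t-f(u,y_t)]\le\E\Bigl[\frac{\|\theta_t-u\|^2-\|\theta_{t+1}-u\|^2}{2\eta_t}+\frac\rho2\|\theta_t-u\|^2\Bigr]+e_t .
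\]
\end{lemma}

\begin{proof}
Assumption~\ref{as:weak} gives $\E[f(\theta_t,y_t)-f(u,y_t)]\le\E[\ip{g_t}{\theta_t-u}+\frac\rho2\|\theta_t-u\|^2]$. The optimality condition of the projection gives
\begin{equation}\label{eq:projection}
2\eta_t\ip{g_t}{\theta_{t+1}-u}\le\|\theta_t-u\|^2-\|\theta_{t+1}-u\|^2-\|\theta_{t+1}-\theta_t\|^2 .
\end{equation}
Write $\theta_t-u=(\theta_t-\theta_{t+1})+(\theta_{t+1}-u)$ and use the definition \eqref{eq:error}.
\end{proof}

For a fixed $z_0\in\Theta$, define
\[
z_t:=(1-\beta)z_{t-1}+\beta\theta_t,\qquad d_t:=\|\theta_t-z_t\|=(1-\beta)\|\theta_t-z_{t-1}\| .
\]
The point $z_t$ lies in $\Theta$ and is $\mathcal F_t$-measurable.

\begin{lemma}[Loss of the Moving Average]\label{lem:average}
Under Assumption~\ref{as:weak}, a sampler with discounted regret $(r_t)$ satisfies
\[
\sum_t\E[F(z_t)-a_t]\le\frac{1-\beta}\beta\bigl(F(z_0)-\E F(z_T)+r_T\bigr)+\sum_tr_t+\rho\sum_t\E d_t^2 .
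\]
\end{lemma}

\begin{proof}
By weak convexity, for every $y$,
\[
f(z_t,y)\le(1-\beta)f(z_{t-1},y)+\beta f(\theta_t,y)+\tfrac\rho2\beta(1-\beta)\|\theta_t-z_{t-1}\|^2 .
\]
The last term is at most $\beta\rho d_t^2$, since $\beta\le1/2$. Unrolling the recursion gives
\[
f(z_t,y)\le(1-\beta)^tF(z_0)+\sum_{s\le t}w_{t,s}\bigl(f(\theta_s,y)+\rho d_s^2\bigr).
\]
Let $v_0=F(z_0)$ and $v_t=(1-\beta)v_{t-1}+\beta\,\E[a_t+\rho d_t^2]$. Maximizing over $y$ and applying Definition~\ref{def:regret} yields $\E F(z_t)\le v_t+r_t$. The recursion for $v_t$ is equivalent to
\[
v_t-\E[a_t+\rho d_t^2]=\frac{1-\beta}\beta(v_{t-1}-v_t).
\]
Sum over $t$ and use $v_T\ge\E F(z_T)-r_T$.
\end{proof}

\subsection{Proof of Proposition~\ref{pr:envelope}}

Take $z_0=\theta_1$, so that $d_1=0$. Put
\[
Q=\sum_t\E[F(z_t)-a_t],\qquad V=\rho\sum_t\E d_t^2,\qquad A=\frac\Delta\beta+2\sum_tr_t,\qquad\mathcal E=\sum_te_t .
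\]
Since $r_T/\beta\le Tr_T\le\sum_tr_t$, Lemma~\ref{lem:average} gives $Q\le A+V$.

Next apply Lemma~\ref{lem:step} with $u=z_t$. We have $f(z_t,y_t)\le F(z_t)$ and $\|\theta_{t+1}-z_t\|^2=(1-\beta)^{-2}d_{t+1}^2\ge(1+2\beta)d_{t+1}^2$. Summing, and using $d_1=0$ and $\beta/\eta\ge4\rho$,
\[
-Q\le-\frac\beta\eta\sum_t\E d_t^2+\frac V2+\mathcal E\le-\frac72V+\mathcal E .
\]
Adding the two inequalities gives $\frac52V\le A+\mathcal E$. As $M(\theta_t)\le F(z_t)+\rho d_t^2$,
\[
\sum_t\E[M(\theta_t)-a_t]\le Q+V\le A+2V\le2A+\mathcal E .
\]
This is \eqref{eq:track}.

Now apply Lemma~\ref{lem:step} with $u=\hat\theta_t$. We have $M(\theta_t)=F(\hat\theta_t)+\rho b_t^2$ and $M(\theta_{t+1})\le F(\hat\theta_t)+\rho\|\theta_{t+1}-\hat\theta_t\|^2$, so
\[
\sum_t\E[a_t-f(\hat\theta_t,y_t)]\le\frac{M(\theta_1)-\E M(\theta_{T+1})}{2\eta\rho}+\frac\rho2\sum_t\E b_t^2+\mathcal E .
\]
Here $M(\theta_1)\le F^\star+\Delta$ and $M(\theta_{T+1})\ge F^\star+\rho b_{T+1}^2$. Add \eqref{eq:track}, and use $M(\theta_t)-f(\hat\theta_t,y_t)=\rho b_t^2+H_t$ and $2/\beta\le1/(2\eta\rho)$. This proves \eqref{eq:master}. \qed

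\subsection{Proof of Theorem~\ref{th:last}}

Take $z_0=\theta^\star$, and write $r=B\sqrt\beta$ and $\eta_0=D\sqrt\beta/G$. The schedule satisfies $d_t^2/\eta_t=\|\theta_t-z_{t-1}\|^2/\eta_{t-1}$, so Lemma~\ref{lem:step} with $u=z_t$ telescopes. Since $\sum_t\eta_t\le\eta_0/(2\beta)$,
\[
\sum_t\E[a_t-F(z_t)]\le\frac{D^2}{2\eta_0}-\frac{\E\|\theta_{T+1}-z_T\|^2}{2\eta_T}+\frac{\eta_0G^2}{4\beta}.
\]
Add Lemma~\ref{lem:average} with $\rho=0$, and multiply by $\beta/(1-\beta)\in[\beta,2\beta]$. This gives
\[
\E F(z_T)-F^\star+\frac\beta{2\eta_T}\E\|\theta_{T+1}-z_T\|^2\le(1+2\beta T)r+\frac{\beta D^2}{\eta_0}+\frac{\eta_0G^2}2 .
\]
The function $F$ is $G$-Lipschitz, so
\[
F(\theta_{T+1})\le F(z_T)+\frac\beta{2\eta_T}\|\theta_{T+1}-z_T\|^2+\frac{\eta_TG^2}{2\beta}.
\]
Finally, $\eta_T\le\eta_0e^{-2\beta T}=\eta_0/T$, so $\eta_T/(2\beta)\le\eta_0/\ln T\le\eta_0$. Therefore
\[
\E F(\theta_{T+1})-F^\star\le\bigl((1+\ln T)B+\tfrac52DG\bigr)\sqrt\beta,
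\]
which implies the claim. \qed

\subsection{Proof of Proposition~\ref{pr:sampler}}

\textbf{Part (a).} Let $c_t^k=1-\mu^k(\theta_t)/C$ and $\Psi(S)=-\frac1\alpha\ln(\frac1K\sum_ke^{-\alpha S^k})$. The function $\Psi$ is concave with $\Psi(0)=0$, so $\Psi((1-\beta)S)\ge(1-\beta)\Psi(S)$. The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives
\[
\Psi(S_t)-\Psi((1-\beta)S_{t-1})=-\frac1\alpha\ln\sum_ky_t^ke^{-\alpha\hat c_t^k}\ge\ip{y_t}{\hat c_t}-\frac\alpha2\sum_ky_t^k(\hat c_t^k)^2 .
\]
Given $\mathcal F_t$, the first term on the right has mean at least $\ip{y_t}{c_t}-\alpha K$, and the last sum has mean at most $K$. Unrolling and using $\Psi(S)\le\min_kS^k+\ln K/\alpha$,
\begin{equation}\label{eq:exp3-first}
\E\sum_{s\le t}(1-\beta)^{t-s}\ip{y_s}{c_s}\le\E\min_kS_t^k+\frac{\ln K}\alpha+\frac{3\alpha K}{2\beta}.
\end{equation}

We compare $S_t^k$ with $\bar S_t^k=\sum_{s\le t}(1-\beta)^{t-s}c_s^k$ by the argument of \citet{neu}. For $\lambda\in[0,\alpha]$, put $x=\lambda\mathbf 1\{k_s=k\}(1-\hat\mu_s/C)/y_s^k$. Then $\lambda\hat c_s^k\le x/(1+x)\le\ln(1+x)$, so
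\[
\E[e^{\lambda\hat c_s^k}\mid\mathcal F_s]\le1+\lambda c_s^k\le e^{\lambda c_s^k}.
\]
Taking $\lambda=\alpha(1-\beta)^{t-s}$ at step $s$ gives $\E e^{\alpha(S_t^k-\bar S_t^k)}\le1$. By Jensen's inequality, $\E\max_k(S_t^k-\bar S_t^k)\le\ln K/\alpha$. Insert this into \eqref{eq:exp3-first} and multiply by $C\beta$. The discounted regret is at most $C(2\beta\ln K/\alpha+\frac32\alpha K)\le4C\sqrt{\beta K\ln K}$.

\medskip\noindent\textbf{Parts (b) and (c).} In part (b), set $m=0$, $\sigma=G_Y$ and $\tau=\beta/\alpha$. Let $\zeta_s=h_s-\E[h_s\mid\mathcal F_s]$, $\omega_s=\|y_{s+1}-y_s\|$ and $q_s=\|y_s-y\|^2$. We claim that for all $y\in\Y$,
\begin{equation}\label{eq:dualstep}
f(\theta_s,y)-a_s\le\frac{q_s-q_{s+1}}{2\alpha}-\frac m2q_s+\ip{\zeta_s}{y_s-y}+\chi_s,
\end{equation}
where $\chi_s=\frac\alpha2\|h_s\|^2$ in (b) and $\chi_s=\alpha\|\zeta_s\|^2$ in (c). In (b), this follows from concavity and $q_{s+1}\le\|y_s+\alpha h_s-y\|^2$. In (c), strong concavity and smoothness give
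\[
f(\theta_s,y)-f(\theta_s,y_{s+1})\le\ip{h_s-\zeta_s}{y-y_{s+1}}-\tfrac m2q_s+\tfrac L2\omega_s^2 .
\]
As in \eqref{eq:projection}, $2\alpha\ip{h_s}{y-y_{s+1}}\le q_s-q_{s+1}-\omega_s^2$. Also $\ip{\zeta_s}{y_{s+1}-y_s}\le\alpha\|\zeta_s\|^2+\omega_s^2/(4\alpha)$ and $L/2\le1/(8\alpha)$. Together these give \eqref{eq:dualstep}.

Fix $t$, write $w_s=w_{t,s}$, and let $N(y)=(1-\beta)^tq_1+\sum_{s\le t}w_sq_s$. Summation by parts gives $\sum_sw_s(q_s-q_{s+1})\le\beta N(y)$. Hence
\begin{align*}
\sum_sw_s\bigl(f(\theta_s,y)-a_s\bigr)&\le\Bigl(\tau N(y)-\frac m2\sum_sw_sq_s\Bigr)+\sum_sw_s\chi_s+Z(y),\\
Z(y)&:=\sum_sw_s\ip{\zeta_s}{y_s-y}-\frac\tau2N(y).
\end{align*}
The term in large parentheses is at most $\tau(1-\beta)^tD_Y^2+(\tau-m/2)_+D_Y^2$. Both parts now follow if $\E\max_yZ(y)\le\alpha\sigma^2/2$.

To show this, let $o_s=y_s-\zeta_s/\tau$. Let $\pi_0$ be the point mass at $y_1$, and let $\pi_s$ mix $\pi_{s-1}$ and the point mass at $o_s$ with weights $1-\beta$ and $\beta$. Denote the mean of $\pi_s$ by $\bar o_s$ and its total variance by $W_s$. Completing squares,
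\[
Z(y)=\sum_sw_s\frac{\|\zeta_s\|^2}{2\tau}-\frac\tau2\int\|y-o\|^2\,d\pi_t(o)\le\sum_sw_s\frac{\|\zeta_s\|^2}{2\tau}-\frac\tau2W_t .
\]
The variances satisfy $W_s=(1-\beta)W_{s-1}+\beta(1-\beta)\|o_s-\bar o_{s-1}\|^2$. Since $y_s$ and $\bar o_{s-1}$ are $\mathcal F_s$-measurable, $\E\|o_s-\bar o_{s-1}\|^2\ge\E\|\zeta_s\|^2/\tau^2$. Therefore $\E W_t\ge(1-\beta)\sum_sw_s\E\|\zeta_s\|^2/\tau^2$, and
\[
\E\max_yZ(y)\le\frac{\beta\sigma^2}{2\tau}=\frac{\alpha\sigma^2}2 .
\]
This completes the proof. \qed

\subsection{Proof of Theorem~\ref{th:smooth}}

Set $\beta=\alpha\tau\le1/128$, so that $\eta=\beta/(4L)\le\alpha/4$, and use the payoffs of Proposition~\ref{pr:sampler}(c). We bound $\sum_te_t$ by terms that the left side of \eqref{eq:master} can absorb.

\medskip\noindent\textbf{Preliminaries.} Smoothness gives
\begin{equation}\label{eq:cross}
|f(u,y)-f(u,y')-f(u',y)+f(u',y')|\le L\|u-u'\|\,\|y-y'\| .
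\end{equation}
The objective defining $M$ is $L$-strongly convex. Adding its optimality inequalities for two centers gives $\|\hat\theta-\hat\theta'\|\le2\|\theta-\theta'\|$.

The function $f(u,y)+L\|u-\theta_t\|^2$ is strongly convex in $u$ and concave on the compact set $\Y$. It therefore has a saddle point $(\hat\theta_t,\hat y_t)$, and
\[
f(\hat\theta_t,\hat y_t)=F(\hat\theta_t),\qquad f(\theta_t,\hat y_t)\ge M(\theta_t)\ge F^\star .
\]
By strong concavity, $\|y_t-\hat y_t\|\le\nu_t:=\min\{D_Y,\sqrt{2H_t/m}\}$, where $\nu_t:=D_Y$ if $m=0$. Write
\[
\delta_t=\|\theta_{t+1}-\theta_t\|,\quad\omega_t=\|y_{t+1}-y_t\|,\quad\xi_t=g_t-\nabla_\theta f(\theta_t,y_t),\quad\phi_t=f(\theta_t,y_t).
\]

\medskip\noindent\textbf{One step.} Let $J_t=f(\theta_t,y_{t+1})-\phi_t$. Two applications of \eqref{eq:cross} give
\begin{align*}
J_t&\le H_t-\bigl(F(\hat\theta_t)-f(\hat\theta_t,y_{t+1})\bigr)+Lb_t\omega_t\\
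&\le H_t-\bigl(f(\hat\theta_t,\hat y_{t+1})-f(\hat\theta_t,y_{t+1})\bigr)+Lb_t\omega_t\\
&\le H_t-H_{t+1}+2L\nu_{t+1}\delta_t+Lb_t\omega_t .
\end{align*}
Smoothness and \eqref{eq:cross} also give
\begin{align*}
\ip{g_t}{\theta_t-\theta_{t+1}}&\le\phi_t-f(\theta_{t+1},y_t)+\tfrac L2\delta_t^2+\|\xi_t\|\delta_t\\
&\le\phi_t-\phi_{t+1}+J_t+L\delta_t\omega_t+\tfrac L2\delta_t^2+\|\xi_t\|\delta_t .
\end{align*}
Put $P_t=\phi_t+2H_t$. Since $a_t-\phi_t=J_t-\omega_t^2/(8\alpha)$, the random variable in \eqref{eq:error} is at most
\[
P_t-P_{t+1}+4L\nu_{t+1}\delta_t+2Lb_t\omega_t+\|\xi_t\|\delta_t+L\delta_t\omega_t+\frac L2\delta_t^2-\frac{\delta_t^2}{2\eta}-\frac{\omega_t^2}{8\alpha}.
\]
Young's inequality and $\eta,\alpha\le1/(8L)$ yield
\begin{align*}
4L\nu_{t+1}\delta_t&\le\frac{\delta_t^2}{4\eta}+16\eta L^2\nu_{t+1}^2,&
2Lb_t\omega_t&\le\frac{\omega_t^2}{16\alpha}+16\alpha L^2b_t^2,\\
\|\xi_t\|\delta_t&\le\frac{\delta_t^2}{8\eta}+2\eta\|\xi_t\|^2,&
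L\delta_t\omega_t+\frac L2\delta_t^2&\le\frac{\delta_t^2}{8\eta}+\frac{\omega_t^2}{16\alpha}.
\end{align*}
Hence $e_t\le\E[P_t-P_{t+1}+16\eta L^2\nu_{t+1}^2+16\alpha L^2b_t^2]+2\eta\sigma^2$.

\medskip\noindent\textbf{Summation.} We have $P_1\le F^\star+\Delta+2H_1$. By \eqref{eq:cross}, $\phi_t\ge f(\theta_t,\hat y_t)-H_t-Lb_t\nu_t$, so
\[
P_t\ge F^\star+H_t-\eta L^2\nu_t^2-\frac{b_t^2}{4\eta}.
\]
Using this at $t=T+1$,
\[
\sum_te_t\le\Delta+2H_1-\E H_{T+1}+\frac{\E b_{T+1}^2}{4\eta}+17\eta L^2\sum_t\E\nu_{t+1}^2+16\alpha L^2\sum_t\E b_t^2+2\eta\sigma^2T .
\]
Let $\Lambda=(\tau-m/2)_+D_Y^2$. The step sizes satisfy $32\alpha L^2\le L/4$ and $34\eta L^2\le\tau$. The definition of $\nu_t$ gives $\tau\nu_t^2\le H_t+\Lambda$. Proposition~\ref{pr:sampler}(c) gives $\sum_tr_t\le\tau D_Y^2/\beta+T\Lambda+\frac32T\alpha\sigma^2$.

Substitute these bounds into \eqref{eq:master}. The terms in $b_{T+1}^2$ cancel, and those in $H_2,\dots,H_{T+1}$ are absorbed. What remains is
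\[
\frac L4\sum_t\E b_t^2\le\frac{5(\Delta+\tau D_Y^2)}\beta+4H_1+5T\Lambda+7T\alpha\sigma^2 .
\]
Multiplying by $16L/T$ proves \eqref{eq:smooth}.

With the stated $\alpha$ and $\tau$, each of the last two terms of \eqref{eq:smooth} contributes at most $\epsilon^2/4$. The same holds for the first two once
\[
T\ge\frac{448L}{\epsilon^2}\Bigl(\frac{\Delta+\tau D_Y^2}{\alpha\tau}+H_1\Bigr).
\]
This threshold has the claimed order. It is at least $1/(\alpha\tau)$, because $448L\tau D_Y^2\ge\epsilon^2$. \qed

\subsection{Proof of Theorem~\ref{th:lower}}\label{app:lower}

\textbf{Small learning rates.} Let $\Theta=[0,\Delta/(2\epsilon)]$, start at the right endpoint, and let every loss equal $2\epsilon\theta$. For $t\le\Delta/(8\eta\epsilon^2)$ we have $\theta_t\ge\Delta/(4\epsilon)\ge\epsilon/\rho$, and so $|\nabla M(\theta_t)|=2\epsilon$. On this instance,
\begin{equation}\label{eq:slope}
\mathcal S_T>\epsilon^2\quad\text{whenever}\quad T\le\frac\Delta{8\eta\epsilon^2}.
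\end{equation}

\medskip\noindent\textbf{Part (a).} Put $\lambda=\ln(1/\epsilon)$ and $p=\eta\rho$, and let $c_1$ be a large absolute constant. If $p\le c_1\lambda^3\epsilon^4/(\rho^2C^2)$, then \eqref{eq:slope} proves the claim with $c=1/(8c_1)$. Assume the reverse inequality, which implies $p\ge\epsilon^4$ for small $\epsilon$. We give an instance with $\mathcal S_T>\epsilon^2$ for every $T$.

Define $R$ by $\rho^2R^2=600\lambda\epsilon^2$, and let $\Theta=[-R,R]$ and $\theta_1=R$. A sample from source $k$ has loss
\[
(-1)^k\,2\rho R\,\theta-\frac\rho2\theta^2+\rho R\,\xi\,\theta+U .
\]
Here $\xi$ is a uniform sign, and $U$ is independent with density $\varphi(v)=\frac4C\cos^2(2\pi(v-C/2)/C)$ on $[C/4,3C/4]$. The loss differs from $U$ by at most $4\rho R^2$, and its derivative is at most $4\rho R$ in absolute value. All assumptions therefore hold for small $\epsilon$.

We have $F(\theta)=2\rho R|\theta|-\frac\rho2\theta^2+C/2$. Thus $\hat\theta=0$ and $|\nabla M(\theta)|=2\rho|\theta|$ throughout $\Theta$. The iterates satisfy
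\[
\theta_{t+1}=\Pi_\Theta\bigl((1+p)\theta_t-(-1)^{k_t}2pR-pR\,\xi_t\bigr).
\]
Let $n\ge1$ be the least integer with $p(1+p)^{n-1}\ge1$, so that $n\le2+8\lambda/p$. We claim that, given any history before step $t$, one of $\theta_{t+1},\dots,\theta_{t+n}$ equals $\pm R$ with probability at least $1/4$.

First suppose that during these $n$ steps the sampler is shown $U$ in place of the loss. Its choices are then independent of the signs drawn in these steps. Flipping $\xi_t$ preserves both the probability law and those choices. If neither of the two resulting trajectories reached $\pm R$, no projection would act on them. Their final distance would be $2pR(1+p)^{n-1}\ge2R$, which is impossible for two interior points. The probability in this modified process is thus at least $1/2$.

Now compare the two processes. The derivative of $\sqrt\varphi$ has $L^2$ norm $2\pi/C$. Hence the Hellinger affinity between $\varphi$ and a shift by at most $4\rho R^2$ is at least $1-x^2/2$, where $x=8\pi\rho R^2/C$. Integrating out one step at a time, the two joint laws of sources, signs and observations have affinity at least $(1-x^2/2)^n\ge1-nx^2/2$. Their total variation distance is therefore at most $\sqrt n\,x$. Since
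\[
nx^2=O\Bigl(\bigl(1+\lambda/p\bigr)\frac{\lambda^2\epsilon^4}{\rho^2C^2}\Bigr),
\]
this distance is at most $1/4$ for large $c_1$ and small $\epsilon$. The claim follows.

Each step moves the iterate by at most $4pR$. A visit to $\pm R$ therefore begins a run of $j=1+\lfloor1/(8p)\rfloor$ iterates with $|\nabla M|\ge\rho R$. Split time into windows of length $n+j\le67\lambda j$. Each complete window contributes at least $j\rho^2R^2/4$ to $T\mathcal S_T$. If $T\ge n+j$, complete windows cover at least half of the steps. If $T<n+j$, use the run that begins at $\theta_1=R$. In both cases
\[
\mathcal S_T\ge\frac{\rho^2R^2}{536\lambda}>\epsilon^2 .
\]

\medskip\noindent\textbf{Part (b).} If $\eta\le16\epsilon^2/(L^3D_Y^2)$, use \eqref{eq:slope} with $\rho=L$. Otherwise identify $\Theta=\mathbb R^2$ with $\mathbb C$, let $\Y$ be the disk of radius $R$ about the origin, and take $f(\theta,y)=L\ip\theta y$. Put
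\[
q=\alpha\eta L^2\le1,\qquad\gamma=\tfrac12+\tfrac i2\sqrt{3+4/q},\qquad\theta_1=\eta LR\gamma,\qquad y_1=R .
\]
The number $\varpi=-\bar\gamma/\gamma$ has modulus one. Direct calculation gives
\[
|\gamma|^2=1+1/q,\qquad\gamma-1=\varpi\gamma,\qquad1+q\gamma=(1+q)\varpi .
\]
Hence $(\theta_2,y_2)=\varpi(\theta_1,y_1)$. By rotational symmetry, every later step is the same rotation, so
\[
|\theta_t|=sR\quad\text{for all }t,\qquad\text{where } s:=\sqrt{(1+q)\eta/\alpha}\in\bigl[\sqrt{\eta L},\sqrt2\,\bigr].
\]
Choose $R=2\epsilon/(Ls)$, which is at most $D_Y/2$. Since $F(\theta)=LR|\theta|$, every iterate satisfies
\[
\|\nabla M(\theta_t)\|=\min\{2L|\theta_t|,\,LR\}\ge\sqrt2\,\epsilon .
\]
Finally, $F(\theta_1)-F^\star\le\epsilon D_Y$ and $H_1\le2\epsilon D_Y$. Both are at most $\Delta$ for small $\epsilon$. \qed

\end{document}
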